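# Optimal Distributed Coverage: A Round-by-Round View

Claude

*Autonomous unpublished manuscript*

## Abstract

When data is split arbitrarily among many agents, selecting a valuable subset requires interaction, and every round of interaction is expensive. We determine how much a round is worth. For maximum $k$-coverage on $n$ elements, with $r$ rounds and $\mathrm{poly}(n)$ communication per agent, Assadi and Khanna placed the best approximation ratio between roughly $k^{1/(2r)}$ and $r\,k^{1/(r+1)}$. We show that it is $\Theta(k^{1/(r+1)})$, with absolute constants. In particular, a constant ratio takes $\Theta(\log k)$ rounds. For monotone submodular functions accessed through polynomially many value queries, we also determine the dependence on the number $M$ of agents: for every fixed $r$, the optimal ratio is $\Theta(\min\{M^{1/(2r)},k^{1/(r+1)}\})$. Our protocols iterate the local thresholding and central filtering of Werner, Angelopoulos, Bates and Jordan.

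## 1 Introduction

Large datasets are usually collected by many devices, and nobody chooses which device sees which point. A point that looks valuable locally may duplicate what all the other devices hold, while a locally redundant point may be irreplaceable. Feedback from a central server can correct these mistakes, but each exchange synchronizes the whole system. In this paper, we ask how good a selection can be after $r$ exchanges.

Let $\mathcal D$ be the disjoint union of streams $\mathcal D^1,\dots,\mathcal D^M$, one per agent, and let $f$ be a monotone submodular value function. Given a budget $k$, the benchmark is
$$\mathrm{OPT}=\max_{S\subseteq\mathcal D,\ |S|\le k}f(S).$$
In *maximum coverage*, points are subsets of $[n]$ and $f$ is the size of their union.

We first preview the method. Werner et al. [1] study *dynamic marginal gain thresholding* (`DMGT`), which keeps a point when its marginal gain exceeds the current threshold. Their agents run it independently, and a central agent filters the selections with its own threshold. The thresholds certify both that the selected points are valuable and that the rejected points add little. Their protocol sends nothing back to the agents.

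We return the filtered set to the agents and repeat, with a central threshold about $\alpha$ times lower than the local one. If the central agent fills its budget, it has an $O(\alpha)$-approximation. Otherwise it has absorbed nearly all the value of every local selection, and each agent's remaining problem shrinks by a factor of about $\alpha$. This problem starts at size $k/\alpha$, so it disappears after $r$ rounds when $\alpha^{r+1}\approx k$. Table 1 summarizes the results.

**Table 1: Approximation ratio in $r$ rounds.** Here $\rho=\min\{M^{1/(2r)},k^{1/(r+1)}\}$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Coverage, previously [2] | $\Omega\big(k^{1/(2r)}/(r\log k)\big)$ | $O(r\,k^{1/(r+1)})$ |
| Coverage, Theorems 1 and 2 | $\lfloor k^{1/(r+1)}\rfloor/3$ | $23\,k^{1/(r+1)}$ |
| Submodular with $M$ agents, Theorems 3 and 4 | $\rho/(60r)$ | $144\,r\rho$ |

**Number of agents.** Both of the previously known exponents turn out to be meaningful. With few agents, sampling gains a factor $\alpha^2$ per round, which gives the exponent $1/(2r)$. With many agents, the ones that matter can hide among the others, and a round gains only $\alpha$.

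### 1.1 Related work

The closest work is that of Assadi and Khanna [2], who proved the bounds in the first row of Table 1. Their protocol uses $\widetilde O(n)$ bits per agent for any number of agents. It alternates local sketches with a central greedy solution, as ours does, and is specific to coverage. Their two exponents differ for every $r\ge2$. For $r=\Theta(\log k)$ their guarantee is $O(\log k)$, and they show that a constant ratio needs $\Omega(\log k/\log\log k)$ rounds.

For one round, Mirzasoleiman et al. [3] obtained ratio $O(\min\{M,k\})$, and [1] gives an online counterpart. Barbosa et al. [4] obtained $O(\sqrt k)$, which nearly matches the core-set lower bound of Indyk et al. [5]. Constant ratios are possible if the partition is random [4, 6], or if communication may grow as $k|\mathcal D|^{O(1/r)}$ [2, 7]. We assume neither. We guess the scale of the thresholds as in Badanidiyuru et al. [8].

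Our lower bounds use several known ideas. Hiding a valuable set among decoys that lie in a shared pool appears in [5, 9]. Multi-party round elimination is due to Alon et al. [10] and was developed in [2, 11]. Hiding a truncation from value queries follows [12, 13]. The new ingredient is the use of additional agents to conceal which agents matter in the next round.

### 1.2 Our contribution

1. We close the gap left in [2], improving both bounds until they agree up to an absolute constant. The protocol is deterministic, runs in polynomial time, and uses $\widetilde O(n)$ bits per agent per round.
2. For general monotone submodular functions, we give protocols that post $O(k\log(2rk))$ points per agent per round. We prove that for every fixed $r$ they are optimal in both $M$ and $k$ in the value-oracle model.

## 2 Theory and Methods

### 2.1 Submodularity and communication

Write $f(S\mid T)=f(S\cup T)-f(T)$. We assume that $f(\emptyset)=0$, that $f$ is monotone, and that $f$ is submodular, so $f(S\mid T)$ is nonincreasing in $T$.

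**Definition 1 (Thresholding).** The routine $\mathtt{DMGT}(\mathcal D,B,\tau)$ starts with $\mathcal L=\emptyset$ and scans $\mathcal D$. It appends a point $x$ to $\mathcal L$ whenever $f(\{x\}\mid B\cup\mathcal L)>\tau$, and finally returns $\mathcal L$.

The following two inequalities underlie the analysis in [1].

**Lemma 1 (Threshold certificates).** *Let $\mathcal L=\mathtt{DMGT}(\mathcal D,B,\tau)$ with $\tau\ge0$.*

*(a) Every prefix $\mathcal L'$ of $\mathcal L$ satisfies $f(\mathcal L')\ge f(\mathcal L'\mid B)\ge\tau|\mathcal L'|$.*

*(b) If $S\subseteq\mathcal D$ and $B'\supseteq B\cup\mathcal L$, then $f(S\mid B')\le\tau|S|$.*

*Proof.* For (a), sum the gains of the selected points. For (b), submodularity shows that each point of $\mathcal D$ has gain at most $\tau$ over $B'$, and that $f(S\mid B')$ is at most the sum of these gains over $S$. ∎

**Definition 2 (Protocols).** In each round, the agents simultaneously post messages on a public blackboard. A central agent with no input may broadcast feedback between rounds, and produces the output after round $r$. Randomized protocols must meet their guarantee with probability at least $2/3$ on every input.

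Our lower bounds allow unlimited feedback. In our protocols the agents read only the feedback, so the protocols also work in the coordinator model.

### 2.2 Multi-round DMGT for coverage

Here each agent holds at most $m$ explicit subsets of $[n]$, we have $k\le n$, and messages are arbitrary bit strings. A protocol has *ratio* $\gamma$ if it names a family $S$ of at most $k$ input sets and reports a number $V$ with
$$\mathrm{OPT}/\gamma\le V\le f(S).$$
As in [2], the lower bound applies even to reporting a number in $[\mathrm{OPT}/\gamma,\mathrm{OPT}]$.

Each agent thresholds its stream once, which confines its attention to a small *envelope* of elements. In each round it then posts pieces of its sets, spreading them as evenly as it can over the uncovered part of the envelope.

> **Algorithm 1: `Cover-DMGT`**
>
> **Input:** an integer $d\ge1$. Set $\alpha=2e\,k^{1/(r+1)}$ and $T=\emptyset$.
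>
> 1. Agent $j$ runs $\mathtt{DMGT}(\mathcal D^j,\emptyset,d-1)$. Its envelope $U_j$ is the union of the selected sets. If $|U_j|\ge kd/\alpha$, then in round 1 it posts the names of its first $k$ selected sets (all of them, if fewer) and the size $V$ of their union. The run *succeeds* with this output.
> 2. For $t=1,\dots,r$:
>    - A *piece* of agent $j$ is a $d$-element subset of $(S\cap U_j)\setminus T$ for some *parent* $S\in\mathcal D^j$.
>    - Each agent that has a piece resets counters $c_x=0$ for $x\in U_j$. It then repeats the following $k$ times: post a piece $X$ minimizing $\sum_{x\in X}\ln(1+c_x)$, with the name of a parent, and increment $c_x$ for all $x\in X$. Pieces may repeat.
>    - The central agent scans the pieces. It accepts $X$ if $|X\setminus T|>d/\alpha$, and then sets $T\leftarrow T\cup X$. At the $k$-th acceptance overall, the run *succeeds* and goes to step 3. Otherwise the central agent broadcasts $T$.
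> 3. Return the parents of the accepted pieces and $V=|T|$.

We run the algorithm in parallel for $d=1,2,4,\dots$, up to the first power of two with $kd\ge n$, and return the output with the largest $V$.

**Theorem 1 (Guarantee for `Cover-DMGT`).** *For all $r,k,M$, this deterministic $r$-round protocol has ratio at most $23\,k^{1/(r+1)}$. Each agent sends and receives $O(n\log(2nm))$ bits per round.*

*Proof.* See A.1. ∎

**Theorem 2 (Optimality of `Cover-DMGT`).** *Let $r,k,\ell\ge1$ be integers and let $n\ge(k+28+\ln\ell)^{5^r}$. For some $M\le e^{n^2}$, every $r$-round protocol for $M$ agents with $\ell$-bit messages has ratio at least $\lfloor k^{1/(r+1)}\rfloor/3$.*

*Proof.* See A.2. ∎

Two comments on the parameters are in order.

1. For fixed $r$, a universe of size $n=\mathrm{poly}(k)$ suffices, and beating the bound requires $\exp(n^{\Omega(1)})$ bits per agent. Local computation is unrestricted.
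2. The hard instances have exponentially many agents, whereas those of [2] have polynomially many. Theorem 2 therefore concerns guarantees that hold for any number of agents, such as Theorem 1 and the upper bound of [2]. Theorem 3 below shows that, for fixed $r$, any such lower bound needs $\Omega(k^{2r/(r+1)})$ agents. We do not determine the exponent for explicit coverage when $M$ is restricted to be polynomial in $k$.

### 2.3 Multi-round DMGT for submodular functions

For general $f$, a party may query the value of any set of points that it holds or that have been posted. A protocol has *bandwidth* $\ell$ if each agent posts at most $\ell$ of its points and $\ell$ further bits per round. It has *ratio* $\gamma$ if it returns at most $k$ posted points of value at least $\mathrm{OPT}/\gamma$.

Points can no longer be cut into pieces. Instead we use the increasing threshold schedule $\tau_t=t\theta$. A point selected in round $t+1$ has gain above $(t+1)\theta$, but adds at most $t\theta$ once its agent's previous selection is included. The difference $\theta$ can be charged to that previous selection.

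> **Algorithm 2: `Iterated DMGT w/ Filtering`**
>
> **Input:** $\theta>0$. Set $\alpha=\max\{2,k^{1/(r+1)}\}$ and $T=\emptyset$.
>
> 1. For $t=1,\dots,r$:
>    - Agent $j$ computes $\mathcal L_t^j=\mathtt{DMGT}(\mathcal D^j,T,t\theta)$ and posts its first $k$ points (all of them, if fewer).
>    - If some agent posts at least $k/\alpha$ points, return those points.
>    - For each $j$ in turn, add $\mathcal L_t^j$ to $T$ if $f(\mathcal L_t^j\mid T)>\theta|\mathcal L_t^j|/\alpha$. Return $T$ as soon as $|T|\ge k/2$.
>    - Broadcast $T$.
> 2. Return $T$.

When there are few agents, it is better to feed back a random sample of the selections. The sample may exceed the budget, because it is never returned as a solution.

> **Algorithm 3: `Iterated DMGT w/ Sampling`**
>
> **Input:** $\theta>0$. Set $\alpha=\max\{2,M^{1/(2r)}\}$, $\pi_t=M^{t/r-1}$, and $C=B_1=\dots=B_M=\emptyset$.
>
> 1. For $t=1,\dots,r$:
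>    - Agent $j$ computes $\mathcal L_t^j=\mathtt{DMGT}(\mathcal D^j,\bigcup_{i<j}B_i,t\theta)$ and posts its first $k$ points (all of them, if fewer).
>    - The central agent scans the posted points and adds $x$ to $C$ if $f(\{x\}\mid C)>\theta/\alpha$. It returns $C$ as soon as $f(C)\ge k\theta/\alpha$.
>    - Independently for each $j$, with probability $\pi_t$, it sets $B_j\leftarrow B_j\cup\mathcal L_t^j$. It broadcasts the sets $B_j$.
> 2. Return $C$.

The proof shows that every $\mathcal L_t^j$ has been posted in full whenever the sampling step is reached. It also explains how to guess $\theta$. Recall that $\rho=\min\{M^{1/(2r)},k^{1/(r+1)}\}$.

**Theorem 3 (Guarantee for `Iterated DMGT`).** *For all $r,k,M$, there is an $r$-round protocol with ratio at most $144\,r\rho$, bandwidth $O(k\log(2rk))$, and $O(r|\mathcal D|\log(2rk))$ value queries.*

*Proof.* See A.3. ∎

**Theorem 4 (Optimality of `Iterated DMGT`).** *For all $r,k,M,\ell$, every $r$-round protocol of bandwidth $\ell$ in which each party makes at most $k^{-3}2^{k^{1/(r+1)}}$ queries has ratio at least $\rho/(60r)$. This holds on instances with at most $(k\ell)^{14r}$ points.*

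*Proof.* See A.4. ∎

For fixed $r$ and $\ell=\mathrm{poly}(k)$, the query allowance is superpolynomial in the size of the instance. These instances use at most $k^2$ agents.

### 2.4 Examples of round budgets

**Two rounds.** The optimal ratio for coverage is $\Theta(k^{1/3})$. The previous lower bound was $\widetilde\Omega(k^{1/4})$. For submodular functions, the ratio grows as $M^{1/4}$ until $M=k^{4/3}$ and is $\Theta(k^{1/3})$ from then on.

**Logarithmically many rounds.** With $r=\lceil\log_2k\rceil$, Theorem 1 gives ratio $46$ for coverage. Conversely, for $n$ large in terms of $k$, Theorem 2 shows that ratio $\gamma$ with $\mathrm{poly}(n)$ communication requires
$$r+1\ge\frac{\ln k}{\ln(3\gamma+1)}.$$
Hence every constant ratio $\gamma\ge46$ takes $\Theta(\log k)$ rounds. For general submodular functions our two bounds differ by a factor $O(r^2)$, so we do not claim the analogous statement.

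## A Proofs

### A.1 Proof of Theorem 1

Every run returns at most $k$ sets covering at least $V$ elements. A successful run has $V\ge kd/\alpha$: in step 1 each selected set adds at least $d$ elements, and in step 2 each accepted piece adds more than $d/\alpha$.

Consider a run that does not succeed, and let $T_t$ be the set $T$ after round $t$. We claim that no agent has a piece relative to $T_r$.

Suppose that agent $j$ has one. Since $T$ only grows, it had a piece in every round. For the analysis, let it also select $k$ pieces in an imaginary round $r+1$. Let $c^t$ be its counters at the end of round $t$, and define
$$h_t=\frac1{kd}\sum_{x\in U_j}c_x^t\ln c_x^t,\qquad\text{where }0\ln0=0.$$
We have $\sum_xc^t_x=kd$, $c_x^t\le k$, and $|U_j|<kd/\alpha$. Using convexity for the first inequality,
$$h_1\ge\ln\frac{kd}{|U_j|}>\ln\alpha,\qquad h_{r+1}\le\ln k.\tag{1}$$

Let $Y$ be a piece selected in round $t+1$. It was available throughout round $t$, and counters only increase within a round. So each of the $k$ pieces selected in round $t$ cost at most $\sum_{x\in Y}\ln(1+c^t_x)$ when it was selected. These $k$ costs sum to $\sum_x\ln(c^t_x!)$. Since $\ln c!\ge c\ln c-c$,
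$$\sum_{x\in Y}\ln(1+c_x^t)\ge\frac1k\sum_x\ln(c_x^t!)\ge d(h_t-1).$$
Summing over the $k$ pieces of round $t+1$ gives
$$\frac1{kd}\sum_xc_x^{t+1}\ln(1+c_x^t)\ge h_t-1.\tag{2}$$

The central filter leaves at most $d/\alpha$ elements of each round-$t$ piece outside $T_t$. Therefore
$$\sum_{x\in U_j\setminus T_t}(1+c_x^t)\le|U_j|+\frac{kd}\alpha\le\frac{2kd}\alpha.$$
The vector $c^{t+1}$ is supported on $U_j\setminus T_t$, so the log-sum inequality (Fact B.1) gives
$$\frac1{kd}\sum_xc_x^{t+1}\ln\frac{c_x^{t+1}}{1+c_x^t}\ge\ln\frac\alpha2.\tag{3}$$
Adding (2) and (3),
$$h_{t+1}\ge h_t+\ln\frac{\alpha}{2e}=h_t+\frac{\ln k}{r+1}.$$
Thus $h_{r+1}>\ln\alpha+\frac r{r+1}\ln k>\ln k$. This contradicts (1) and proves the claim.

Every $S\in\mathcal D^j$ has at most $d-1$ elements outside $U_j$, by Lemma 1(b). By the claim, it has at most $d-1$ elements in $U_j\setminus T_r$. So an unsuccessful run certifies
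$$\mathrm{OPT}\le|T_r|+2k(d-1).\tag{4}$$

Let $V^*$ be the largest reported value. If every run succeeds, the largest $d$ gives $V^*\ge n/\alpha\ge\mathrm{OPT}/\alpha$. Otherwise take the smallest unsuccessful $d$. If $d=1$, then (4) gives $\mathrm{OPT}\le V^*$. If $d>1$, the run with $d/2$ gives $V^*\ge kd/(2\alpha)$, and (4) gives
$$\mathrm{OPT}\le(1+4\alpha)V^*\le23\,k^{1/(r+1)}V^*.$$

Finally, the sum of $kd$ over all runs is at most $4n$. Each agent therefore sends and receives $O(n)$ element names and set names per round. A cheapest piece is found by taking the $d$ smallest counters in each $(S\cap U_j)\setminus T$, so the protocol runs in polynomial time. ∎

### A.2 Proof of Theorem 2

Let $q=\lfloor k^{1/(r+1)}\rfloor$. We may assume $q\ge2$, so that $k\ge4$, $q^2\le k$ and $r\le k$.

A *level-$s$ system* has a fixed universe $Z$, an integer $d$, a set of agents $\mathcal A$, and fixed envelopes $U_j\subseteq Z$ of size $q^sd$ for $j\in\mathcal A$. It also has a joint distribution of a uniform bit $\beta$ and inputs $(F_j)_{j\in\mathcal A}$, where $F_j$ is a family of $d$-element subsets of $U_j$. We require three properties.

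- **(P1)** If $\beta=1$, the inputs contain $k$ pairwise disjoint sets.
- **(P2)** If $\beta=0$, there is a set $P\subseteq Z$ with $|P|\le(q^s-1)d$ such that every input set has at most $2d/q$ elements outside $P$.
- **(P3)** No $s$-round protocol with $\ell$-bit messages guesses $\beta$ with probability above $\frac12+\frac s{10r}$.

In a level-$r$ system, $\mathrm{OPT}=kd$ if $\beta=1$, while $\mathrm{OPT}\le q^rd+2kd/q\le3kd/q$ if $\beta=0$. A protocol with ratio below $q/3$ would guess $\beta$ with probability at least $2/3$, contradicting (P3). It remains to construct such a system and bound its size.

For level $0$, take $Z=\mathcal A=[k]$, $d=1$ and $U_j=\{j\}$. Let $F_j=\{U_j\}$ if $\beta=1$, and let $F_j$ be empty otherwise. All three properties hold.

**From level $s$ to level $s+1$.** Put
$$N=100r^2\ell|\mathcal A|^2,\qquad p=\lceil6q\ln N\rceil.$$
Fix words $w_1,\dots,w_N\in[q]^p$, any two of which agree in at most $2p/q$ positions. Such words exist, because two random words violate this with probability at most $e^{-p/(3q)}\le N^{-2}$ (Fact B.2).

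Let $Q$ be a pool of $(q-1)q^sd$ new elements, and set
$$Z'=[p]\times(Z\cup Q),\qquad d'=pd,\qquad W_j=[p]\times U_j\times[q].$$
There is one new agent $(j,\phi)$ for every $j\in\mathcal A$ and *every* injection $\phi:W_j\to Z'$. We call these agents the *copies* of $j$. The envelope of $(j,\phi)$ is $\phi(W_j)$, a fixed set of size $q^{s+1}d'$. The copies let us embed an input at random while enlarging envelopes, relative to the set size, by only a factor $q$.

For each $j$ and each $i\in[N]$, fix an injection $\psi_{j,i}:W_j\to Z'$ as follows. It sends $(a,u,w_i(a))$ to $(a,u)$. For each $a$, it sends the other $(q-1)|U_j|$ triples with first coordinate $a$ bijectively to $\{a\}\times Q$.

The new inputs are drawn in four steps.

1. Draw $\beta$ and $(F_j)$ from the level-$s$ system.
2. Independently draw a uniform index $I\in[N]$ and a uniform permutation $\sigma$ of $Z'$. Put $\phi_j=\sigma\circ\psi_{j,I}$.
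3. Set $F_{j,I}=F_j$. For all $j$ and all $i\ne I$, draw $F_{j,i}$ independently from the marginal law $\nu_j$ of $F_j$.
4. Give agent $(j,\phi_j)$ the sets
$$\phi_j\big(\{(a,u,w_i(a)):a\in[p],\ u\in S\}\big),\qquad i\in[N],\ S\in F_{j,i}.$$
All other copies of $j$ receive nothing.

Each of these sets has size $d'$ and lies in its owner's envelope.

**Properties (P1) and (P2).** A set $S\in F_{j,I}$ becomes $\sigma([p]\times S)$, so (P1) is inherited. If $\beta=0$, take $P'=\sigma([p]\times(P\cup Q))$. Its size is at most
$$p\big((q^s-1)d+(q-1)q^sd\big)=(q^{s+1}-1)d'.$$
A set with index $I$ has at most $p\cdot2d/q$ elements outside $P'$. For a set with index $i\ne I$, only the positions $a$ with $w_i(a)=w_I(a)$ contribute elements outside $P'$, and they contribute at most $(2p/q)d$. Both bounds equal $2d'/q$.

**Property (P3).** Fix an $(s+1)$-round protocol for the new system. By averaging, we may take it to be deterministic. When $(j,\phi)$ is the chosen copy of $j$, its first message is a function $g_{j,\phi}(F_{j,1},\dots,F_{j,N})$. Let $\lambda_{j,\phi}$ be the law of this message when all its arguments are independent with law $\nu_j$. Let $\lambda_{j,\phi}^{i,F}$ be its law when, in addition, argument $i$ is fixed to $F$. By Fact B.3,
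$$\frac1N\sum_{i=1}^N\mathbb E_{F\sim\nu_j}\,\mathrm{TV}\big(\lambda_{j,\phi}^{i,F},\lambda_{j,\phi}\big)\le\sqrt{\ell/N}.\tag{5}$$

We build an $s$-round protocol for the old system. Using public coins, draw $I$ and $\sigma$, and then independent messages $m_j\sim\lambda_{j,\phi_j}$. Agent $j$ sets $F_{j,I}$ to its actual input. It privately draws its other $N-1$ families from $\nu_j^{N-1}$, conditioned on $g_{j,\phi_j}=m_j$. If this event has probability zero, it draws them without conditioning.

Agent $j$ now plays $(j,\phi_j)$ in rounds $2,\dots,s+1$. The other copies have empty inputs, so everyone can compute their messages without communication. Messages thus still have $\ell$ bits.

Condition on $\beta,(F_j),I,\sigma$. In a true execution, the first messages of the chosen copies are independent with laws $\lambda_{j,\phi_j}^{I,F_j}$. In the simulation they are independent with laws $\lambda_{j,\phi_j}$. Given any messages that are possible in a true execution, the remaining families have the same law in both experiments. The total variation distance between the experiments is therefore at most
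$$\sum_{j\in\mathcal A}\mathbb E\,\mathrm{TV}\big(\lambda_{j,\phi_j}^{I,F_j},\lambda_{j,\phi_j}\big).$$
For each single $j$, the injection $\phi_j$ is uniform whatever the value of $I$. So $\phi_j$, $I$ and $F_j$ are independent, and (5) bounds the sum by $|\mathcal A|\sqrt{\ell/N}=1/(10r)$. This proves (P3) at level $s+1$.

**Size.** Let $n_s$ and $M_s$ be the numbers of elements and agents at level $s$. We have $n_{s+1}\ge2n_s$ and $M_{s+1}\le M_s\cdot n_{s+1}!$, so induction gives $\ln M_s\le n_s^2$. Also $\ln(100r^2)\le k^2\le n_s^2$, and hence $\ln N\le\ln\ell+3n_s^2$. Since $|Q|\le(q-1)n_s$ and $p\le7q\ln N$,
$$n_{s+1}\le pq\,n_s\le7k(\ln\ell+3n_s^2)\,n_s.$$
Let $x_s=(k+28+\ln\ell)^{5^s}$. If $n_s\le x_s$, then $n_{s+1}\le28x_s^4\le x_{s+1}$. Thus $n_r\le n$, and we pad the universe with unused elements. ∎

### A.3 Proof of Theorem 3

Assume $\mathrm{OPT}>0$. We first suppose that
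$$\frac{\mathrm{OPT}}{36rk}<\theta\le\frac{\mathrm{OPT}}{18rk}.\tag{6}$$

**Algorithm 2.** If one agent's posted points are returned, their value is at least $k\theta/\alpha$ by Lemma 1(a). Otherwise every block added to $T$ has fewer than $k/\alpha\le k/2$ points, so $|T|\le k$ throughout. The filter maintains $f(T)\ge\theta|T|/\alpha$. Every early return therefore has value at least
$$\frac{k\theta}{2\alpha}\ge\frac{\mathrm{OPT}}{144\,r\,k^{1/(r+1)}}.$$

Suppose there is no early return. Let $T_t$ be $T$ after round $t$, and define $\mathcal L^j_{r+1}=\mathtt{DMGT}(\mathcal D^j,T_r,(r+1)\theta)$. For $1\le t\le r$,
$$\begin{aligned}
(t+1)\theta|\mathcal L^j_{t+1}|&\le f(\mathcal L^j_{t+1}\mid T_t)&&\text{Lemma 1(a)}\\
&\le f(\mathcal L^j_t\mid T_t)+f(\mathcal L^j_{t+1}\mid T_t\cup\mathcal L^j_t)&&\text{monotonicity}\\
&\le\frac\theta\alpha|\mathcal L^j_t|+t\theta|\mathcal L^j_{t+1}|&&\text{central filter; Lemma 1(b).}
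\end{aligned}$$
Thus $|\mathcal L^j_{t+1}|\le|\mathcal L^j_t|/\alpha$. Since $|\mathcal L_1^j|<k/\alpha$, we get $|\mathcal L_{r+1}^j|<k/\alpha^{r+1}\le1$, so this set is empty. Every point consequently has gain at most $(r+1)\theta$ over $T_r$, and
$$f(T_r)\ge\mathrm{OPT}-(r+1)k\theta\ge\tfrac89\mathrm{OPT}.$$

**Algorithm 3.** Each point added to $C$ gains more than $\theta/\alpha$, so $|C|\le k$. Let $E_t$ be the event that the algorithm has not returned by the end of the scan in round $t$. Put $\kappa=2k/\alpha\le k$.

On $E_t$, Lemma 1(b) applied to the central filter shows that every set $S$ of points posted so far satisfies
$$f(S)\le f(C)+\theta|S|/\alpha<(k+|S|)\theta/\alpha.\tag{7}$$
In particular, for such $S$,
$$f(S)\ge\theta|S|\quad\Longrightarrow\quad|S|<\frac k{\alpha-1}\le\kappa.\tag{8}$$
Apply (8) to the posted prefix of $\mathcal L_t^j$. It shows that on $E_t$ each $\mathcal L_t^j$ has fewer than $\kappa$ points and was posted in full.

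We claim that, with $\pi_0=1/M$,
$$\mathbb E\Big[\mathbf 1_{E_t}\sum_j|\mathcal L_t^j|\Big]\le\frac{2\kappa}{\pi_{t-1}}.\tag{9}$$
For $t=1$, the left side is at most $M\kappa$. For $t\ge2$, condition on any history in $E_{t-1}$ up to just before the sampling step of round $t-1$. Let $\xi_j$ indicate that $j$ is sampled in that step. Let $H_j=\bigcup_{i\le j}B_i$ just after that step, with $H_0=\emptyset$, and let
$$Y=\bigcup_{j:\,\xi_j=1}\mathcal L_t^j.$$
For any set $S$, define
$$\delta_j(S)=f(S\mid H_{j-1})-f(S\mid H_j)=f(H_j\mid H_{j-1})-f(H_j\mid H_{j-1}\cup S).$$
The second expression shows that $\delta_j$ is nonnegative and nondecreasing in $S$.

If $\xi_j=1$, then $H_j$ contains both $\mathcal L_{t-1}^j$ and the base set from which it was computed. The two parts of Lemma 1 then give
$$\delta_j(\mathcal L_t^j)\ge t\theta|\mathcal L_t^j|-(t-1)\theta|\mathcal L_t^j|=\theta|\mathcal L_t^j|.$$
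By telescoping,
$$f(Y)\ge\sum_j\delta_j(Y)\ge\sum_{j:\,\xi_j=1}\delta_j(\mathcal L_t^j)\ge\theta|Y|.$$
By (8), on $E_t$ we have $\sum_j\xi_j|\mathcal L_t^j|=|Y|<\kappa$.

Now put $y_j=\min\{|\mathcal L_t^j|,\kappa\}$ and $z_j=y_j\mathbf 1[\sum_{i<j}\xi_iy_i<\kappa]$. We always have $\sum_j\xi_jz_j\le2\kappa$. Agent $j$ uses only the sets $B_i$ with $i<j$, so $z_j$ is independent of $\xi_j$. Hence $\pi_{t-1}\mathbb E\sum_jz_j\le2\kappa$. On $E_t$ we have $z_j=|\mathcal L_t^j|$ for all $j$, which proves (9).

Let $B=\bigcup_jB_j$ at the end. The event $E_t$ is determined before the sampling step of round $t$, so (9) gives
$$\mathbb E[\mathbf 1_{E_r}|B|]\le\sum_{t=1}^r\pi_t\frac{2\kappa}{\pi_{t-1}}=2r\kappa M^{1/r}\le4rk\alpha.$$
Since $\pi_r=1$, on $E_r$ every point has gain at most $r\theta$ over $B$. Thus $\mathrm{OPT}\le f(B)+rk\theta$ on $E_r$. Using (7),
$$\Pr[E_r]\cdot\mathrm{OPT}\le\frac{k\theta}\alpha+4rk\theta+rk\theta\le6rk\theta\le\frac{\mathrm{OPT}}3.$$
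So with probability at least $2/3$, the returned value is at least $k\theta/\alpha\ge\mathrm{OPT}/(72rM^{1/(2r)})$.

**Guessing $\theta$.** Let $v_j$ be the largest singleton value in $\mathcal D^j$, and let $v=\max_jv_j$. Then $v\le\mathrm{OPT}\le kv$, so some power of two in $[v/(36rk),v]$ satisfies (6).

In round 1, agent $j$ posts a best singleton, together with its selections for all powers of two in $[v_j/(36rk),v_j]$. For larger $\theta$ its selection is empty. The central agent then knows $v$ and has all first-round selections for the $O(\log(2rk))$ powers of two in $[v/(36rk),v]$. These runs continue in parallel, and the best output is returned.

Each run uses $O(|\mathcal D|)$ queries per round. Choosing Algorithm 2 or 3 according to which term attains $\rho$ completes the proof. ∎

### A.4 Proof of Theorem 4

Let $q=\lfloor\rho\rfloor$. We may assume $q\ge12$, since otherwise the bound is below $1$. Set
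$$M'=q^{2r}\le M,\qquad b=\lfloor k/q^{r+1}\rfloor,\qquad K=bq^{r+1}\in(k/2,k],\qquad N=(k\ell)^{12}.$$
Then $k\ge144$, $M'b\le k^2$ and $rM'\le k^3$. Only $M'$ agents receive input. The others have no private information and post only functions of what is already public.

**Points.** Each of the $M'$ agents owns $b$ *cells*. In every cell, each string over $[N]$ of length $1,\dots,r-1$ is *marked* independently with probability $1/q$. For $v\in[N]^r$, the owner of cell $c$ holds the point $(c,v)$ if all nonempty proper prefixes of $v$ are marked in $c$. There are at most $k^2N^r\le(k\ell)^{14r}$ points.

Let $\Omega=[q]^{[r]\times[N]}$ and $G_{t,i}=\{\omega:\omega_{t,i}=1\}$. Under the uniform distribution, these are independent events of probability $1/q$. Let $\mu$ give each $\{c\}\times\Omega$ total mass $q^r$, spread uniformly. The point $(c,v)$ covers the set $\{c\}\times\bigcap_tG_{t,v_t}$, which has mass $1$. Write $U(S)$ for the region covered by a set $S$ of points.

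**Value function.** Draw $I\in[N]^r$ uniformly and independently of the marks. Let $A_t=\bigcap_{s\le t}G_{s,I_s}$, with $A_0=\Omega$. For $t\le r-1$, let $J_t$ be the set of cells in which the prefixes of $I$ of lengths $1,\dots,t$ are all marked. Define disjoint pools
$$P_t=J_{t-1}\times(A_{t-1}\setminus A_t),\qquad t=1,\dots,r.$$
For $t=1,\dots,r+1$, let
$$f_t(S)=\min\Big\{K,\ \mu\Big(U(S)\setminus\bigcup_{s<t}P_s\Big)+\sum_{s<t}\min\Big\{\frac{13K}q,\ \mu(U(S)\cap P_s)\Big\}\Big\}.$$
The value function is $f=f_{r+1}$. It is monotone and submodular, because sums and truncations of monotone submodular functions are. Note that $f_t$ is determined by $I_1,\dots,I_{t-1}$ and the marks of strings of length at most $t-2$.

**The gap.** Call the points $(c,I)$ with $c\in J_{r-1}$ *special*. They cover disjoint regions of mass $1$ outside all pools. Their number is binomial with mean $M'b/q^{r-1}=K$. So $\mathrm{OPT}\ge K/2$, except with probability $e^{-K/8}$.

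Consider any other point $(c,v)$ of the input, and let $t$ be the first index with $v_t\ne I_t$. Then $c\in J_{t-1}$, so $\{c\}\times(\Omega\setminus A_t)$ lies in the pools. By independence, the point has mass $1/q$ in $\{c\}\times A_t$. Hence any $k$ non-special points have value at most
$$13rK/q+k/q<15rK/q.$$
If $\mathrm{OPT}\ge K/2$ and no special point is posted, the ratio exceeds $q/(30r)\ge\rho/(60r)$. We show that this happens with probability above $2/3$ for every deterministic protocol. The randomized case follows by fixing the coins.

**An ideal execution.** Count the central agent's work between rounds $t-1$ and $t$ as part of round $t$. In the *ideal execution*, every query in round $t$ is answered by $f_t$. We let each party stop rather than break the rules on queries and messages, so that this execution is well defined. Call a round-$t$ query $S$ *bad* if $f(S)\ne f_t(S)$. If no query of the ideal execution is bad, the real execution posts the same messages.

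There is one adjustment when $M>k^2$, to keep the number of queries by agents without input under control. Those queries concern posted points only. We handle them at the end of the proof, and for now assume $M\le k^2$, so that $rM\le k^3$.

The ideal messages do not depend on $I_r$, and they contain at most $k^3\ell$ points. They therefore include a special point with probability at most $k^3\ell/N$.

No query in round 1 is bad. Such a query involves only one agent's cells, whose total mass is $bq^r=K/q$, so no pool is truncated.

Now fix a round $t=u+1$ with $1\le u\le r-1$, and an agent $h$. Let $\mathcal G$ consist of $I_1,\dots,I_{u-1}$, all marks of strings of length less than $u$, and all marks in the cells of $h$. Let $\Pi$ be the agents' ideal messages in rounds $1,\dots,u$. The *view* $(\mathcal G,I_u,\Pi)$ determines $f_1,\dots,f_t$. It therefore determines all round-$t$ queries of $h$ and of the central agent.

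For $i\in[N]$, let $X_i$ list the marks of the string $(I_1,\dots,I_{u-1},i)$ in all cells not owned by $h$. Given $\mathcal G$, the $X_i$ are independent and identically distributed. The index $I_u$ is uniform and independent of $(\mathcal G,\Pi,X_1,\dots,X_N)$. A message takes at most $(bN^r+1)^\ell2^{\ell+1}$ values, so $\Pi$ takes at most $e^H$ values, where $H=3k^4\ell\ln N$.

Apply Fact B.3 conditionally on $\mathcal G$. At a cost of $\sqrt{H/N}$ in total variation, we may treat $X_{I_u}$ as a vector of independent Bernoulli$(1/q)$ marks that is independent of the view.

**A fixed query is rarely bad.** Fix the view and a query $S$. For each cell $c\in J_{u-1}$ not owned by $h$, let
$$a_c=\mu\big(U(S)\cap(\{c\}\times A_u)\big)\le q^{r-1}.$$
Let $W$ be the sum of these weights, and let $W'$ be the sum over those cells that lie in $J_u$. Then $W$ is fixed, and $W'$ is a sum of independent terms with total mean $W/q$. By Fact B.2,
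$$W'<\max\{12K/q,\ 6W/q\}\tag{10}$$
except with probability $2^{-12K/q^r}\le2^{-6k^{1/(r+1)}}$. We check that (10) prevents $S$ from being bad.

- Suppose $W\le2K$. Then $W'<12K/q$, and the cells of $h$ contribute at most $K/q$ more. All pools $P_s$ with $s\ge t$ lie in $J_u\times A_u$, so none of them is truncated. Hence $f(S)=f_t(S)$.
- Suppose $W>2K$. Then $W'<6W/q\le W/2$. So $S$ covers mass more than $K$ in $(J_{u-1}\setminus J_u)\times A_u$, which meets no pool. Hence $f(S)=f_t(S)=K$.

There are at most $k^3$ pairs $(h,t)$. Each accounts for at most $2k^{-3}2^{k^{1/(r+1)}}$ queries, including those of the central agent. The probability of any bad query is thus at most
$$k^3\sqrt{H/N}+2\cdot2^{-5k^{1/(r+1)}}\le\frac{6\sqrt{\ln(k\ell)}}{k\ell}+2^{-59}<0.1.$$
Adding $k^3\ell/N$ and $e^{-K/8}$ leaves the total below $1/3$. This proves the theorem for $M\le k^2$.

**More than $k^2$ agents.** Here $\rho$ no longer depends on $M$, and the hard instance is the one just constructed, in which only $M'\le k^2$ agents hold data. In this range the query allowance must be read as follows: agents without input are part of the central agent and share its allowance. Some such convention is necessary, since unboundedly many empty agents with separate allowances would amount to unboundedly many queries. Under it, their messages are part of the central feedback, and the argument above applies unchanged to the $M'$ agents that hold data. In particular, the bound holds for every $M$ against protocols whose *total* number of queries is at most $k^{-3}2^{k^{1/(r+1)}}$. ∎

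## B Relevant Definitions and Theorems

**Fact B.1 (Log-sum inequality).** For $a_i\ge0$ and $b_i>0$, with sums $a$ and $b$, we have $\sum_ia_i\ln(a_i/b_i)\ge a\ln(a/b)$.

**Fact B.2 (Chernoff bounds).** Let $X$ be a sum of independent random variables in $[0,w]$, with mean $\mu$. Then
$$\Pr[X\ge2\mu]\le e^{-\mu/(3w)},\qquad\Pr[X\le\mu/2]\le e^{-\mu/(8w)},$$
and $\Pr[X\ge R]\le2^{-R/w}$ for every $R\ge6\mu$.

**Fact B.3 (A short message says little about a random coordinate).** Let $X_1,\dots,X_N$ be independent, and let $\Pi$ be a jointly distributed variable taking at most $e^H$ values. Then
$$\frac1N\sum_{i=1}^N\mathrm{TV}\big(\mathrm{law}(X_i,\Pi),\ \mathrm{law}(X_i)\otimes\mathrm{law}(\Pi)\big)\le\sqrt{H/N},$$
where $\mathrm{TV}$ denotes total variation distance.

*Proof.* By independence, the mutual informations satisfy $\sum_i\mathrm I(X_i;\Pi)\le\mathrm I(X_1,\dots,X_N;\Pi)\le H$. Pinsker's inequality bounds the $i$-th distance by $\sqrt{\mathrm I(X_i;\Pi)/2}$. Concavity of the square root gives the claim. ∎
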